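# How Many Rounds Does Multiple Instance Learning by Thresholding Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis, Pabbaraju, Simhadri and Jain train sequence classifiers by alternately selecting the highest-scoring window of each positive bag and refitting. For linear least squares on well-separated data, they state that $\log n$ rounds recover the true labels of $n$ bags. We show that, under their hypotheses, the algorithm can instead take $n^{\Omega(d)}$ rounds to recover them in dimension $d$. This holds with constant noise, arbitrarily large separation, and positive bags fixed before the Gaussian negative bags are drawn. With polynomially large noise, and bags whose length $T$ is at least eight windows, the worst case is $(\Theta(nT/d))^{d-1}$ rounds. We then study the natural repair, which selects by smallest loss. With one positive instance per bag, and polynomially bounded noise and negative mean, it stops within $(nT)^{O(\sqrt d)}$ rounds but can still need $n^{\Omega(\log d)}$. The results hold with high probability for $d\ge3$ and $n$ at least a fixed power of $d$.

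## 1 Introduction

**Learning from bags**: In multiple instance learning (MIL), a label says that a bag contains positive instances but does not say where they are. In sensor streams the positives are consecutive. The MI-RNN method of Dennis et al. [5] first trains on all instances. It then repeatedly keeps the $k$ consecutive instances of largest total score in each positive bag and trains again.

**The claimed rate**: Each round is a full training run, so the number of rounds governs the cost. Theorem 3.1 of [5], which we call the *recovery theorem*, treats a linear model with arbitrary bounded noise in the positive bags. It asserts exact recovery after $\log n$ rounds.

**Our results**: The recovery theorem is false as stated, and no increase in separation or polynomial increase in rounds repairs it. We construct data on which the algorithm selects no true positive for $n^{\Omega(d)}$ rounds and then finds all of them. With polynomial noise, the delay matches the number of selections that linear classifiers can make, up to a factor $2^{O(d)}$.

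**Restoring descent**: The construction exploits the fact that a larger score can mean a larger squared loss. Selecting by loss removes this defect. For $k=1$, we prove that the randomness of the negative bags alone then lowers the exponent to $O(\sqrt d)$. It does not give a polynomial bound, because the positive bags can make the algorithm measure its own sampling error and cancel it.

### 1.1 Related Work

**Alternating methods for MIL**: Selecting witnesses and refitting also underlies MI-SVM [1] and EM-DD [13]. Selection by loss is used in robust regression [4]. Levien [8] studies a related iteration for Gaussian instances and gives conditions for convergence in constantly many steps. We know of no published superpolynomial lower bound on the rounds of witness selection in MIL.

**Slow alternation**: For $K$-means, the cell-counting bound is $n^{O(Kd)}$ [7], and superpolynomial examples with many clusters appear in [3, 11]. Symmetric threshold networks can have exponential transients [6]. Lemma B.2 uses their familiar idea of repeatedly resetting a smaller gadget. Our examples must also survive a random perturbation of both the linear and the quadratic part of the objective.

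**Upper bounds**: Montúfar, Ren and Zhang [10] determine the maximum number of regions of a sum of maxima of linear functions. Theorem 3.1(a) is a weaker form of their count, proved here to cover ties. What is new is that one trajectory attains its order. When every point is perturbed, $K$-means has polynomial smoothed complexity [2]. Theorem 3.2(a) balances progress against proximity to cell boundaries, as does [9], but none of our cell boundaries is random.

## 2 Problem Formulation and Notation

There are $n$ positive and $n$ negative bags, each a sequence of $T$ vectors in $\mathbb R^d$. Negative bags consist of independent $N(\mu^-,I)$ vectors. Each positive bag has $k$ consecutive *true positives* within distance $\gamma$ of $\mu^+$. Its other instances are within distance $\gamma$ of $\mu^-$. We call $\gamma$ the noise level. The positive bags are fixed before the negative bags are drawn.

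A *selection* $S$ consists of one window of $k$ consecutive instances per positive bag. The true selection is $S_*$. Define

$$\mathcal L(S,w)=\frac1{nk}\sum_{x\in S}(1-\langle w,x\rangle)^2+\frac{\lambda}{nT}\sum_{x\text{ in negative bags}}(1+\langle w,x\rangle)^2 .$$

The main text of [5] uses $\lambda=1/k$ and its supplement uses $\lambda=1$. We allow either.

The initial iterate $w^0$ is the least squares fit of all instances to their bag labels $\pm1$. Round $r\ge1$ chooses $S_r$ using $w^{r-1}$ and sets $w^r=\arg\min_w\mathcal L(S_r,w)$. We consider two rules, with ties going to the earliest window.

- **Max-score** maximizes $\sum\langle w,x\rangle$ over windows. This is algorithm (3.1.2) of [5].
- **Min-loss** minimizes $\sum(1-\langle w,x\rangle)^2$ over windows. This is exact alternating minimization of $\mathcal L$.

A rule *recovers with delay $R$* if, for some $r\ge R$, the selections $S_1,\dots,S_r$ contain no true positive and all later selections equal $S_*$.

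The remaining hypotheses of the recovery theorem are

$$n\ge C_\psi^2dT/k^2,\qquad \|\mu^+-\mu^-\|^2\ge400C_\psi(\gamma^2+1)(\|\mu^+\|+\|\mu^-\|)\log(nT), \tag{2.1}$$

where $C_\psi$ is an absolute constant for Gaussian noise.

Throughout, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one, chosen after $c$. **We assume $d\ge3$ and $n\ge d^C$.** "With high probability" means with probability at least $1-n^{-20}$.

## 3 Method

We add *decoys* to the positive bags. These are negative instances that both attract the selection and have nearly equal scores. Sliding a window by one place replaces a decoy $x$ by a decoy $x+\delta$. Max-score prefers this move when $\langle w,\delta\rangle>0$. Refitting then moves $w$ approximately along $(1-\langle w,x\rangle)\delta$. Each pair of decoys therefore acts as a threshold switch, and the algorithm runs a network of such switches.

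### 3.1 Max-score Selection

If a decoy scores above $1$, its switch pushes $w$ against the direction that it tests. Two nearly parallel switches of opposite signs can thus test one direction and push in another. This suffices to implement the carries of an odometer.

**Theorem 3.1.** *(a) On any data set, max-score makes at most $(8nT/d)^{d-1}$ distinct selections. Hence, if it ever reaches $S_*$, it does so within that many rounds.*

*(b) Let $T\ge8k$, let $4d$ divide $n$, and let $\gamma\ge200$ and $\Delta\ge\gamma^2nT$. There are positive bags with noise level $\gamma$, $\mu^-=0$ and $\|\mu^+\|=\Delta$ on which, with high probability, max-score recovers with delay*

$$\min\Big\{\frac{nT}{200d},\ (\gamma n)^c\Big\}^{d-1}.$$

The proof is in Appendix A.

**Remark 1**: These examples satisfy the second condition in (2.1), and the first holds if, for instance, $T=8k$. The choice $\gamma=200$ gives delay $n^{\Omega(d)}$. For $\gamma\ge(nT)^{1/c}$, the two bounds agree up to $2^{O(d)}$.

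**Remark 2**: Lemma A.6 of [5] asserts that the first selection is mostly correct. Here it is entirely wrong. However long $\mu^+$ is, the initial regression scores the true positives near $1$, and our decoys score higher.

### 3.2 Min-loss Selection

Under min-loss, the objective decreases with every move. A long run must therefore take tiny steps near the intersection of many cell boundaries. Sampling error makes this unlikely unless the data compensate for it. We build a gadget that does so, at the price of doubling the dimension.

**Theorem 3.2.** *Let $k=1$.*

*(a) For any positive bags with noise level $\gamma$, with high probability the min-loss iterates are constant after $(2+\gamma+\|\mu^-\|)^6(nT)^{C\sqrt d}$ rounds.*

*(b) Let $T=4$ and let $n$ be even. There are positive bags satisfying (2.1), with $\gamma=4$ and $\mu^-=0$, on which, with high probability, min-loss recovers with delay $n^{c\log_2d}$.*

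The proof is in Appendix B.

**Remark 3**: Part (a) bounds the stopping time and does not promise recovery. When $n$ is polynomial in $d$, part (b) gives $\exp(\Omega(\log^2n))$ rounds.

**Remark 4**: The lower bounds concern these two algorithms. In our examples the true positives can be recognized by their norms.

## 4 Conclusion

Separation does not make alternating window selection fast. For the linear algorithm of [5], the worst-case exponent is exactly $d-1$ under polynomial noise, and it remains $\Omega(d)$ under constant noise. Selecting by loss improves the exponent when $k=1$, but it remains unbounded.

We have not closed the gap between $\log d$ and $\sqrt d$, or extended Theorem 3.2(a) to $k>1$. Our results do not bear on the LSTM experiments of [5].

# A Proof of Theorem 3.1

## A.1 Preliminaries

For $m\ge p$, all singular values of an $m\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [12, Corollary 5.35].

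Let $\mathcal E$ be the event that the vectors $x-\mu^-$ in the negative bags have mean of norm at most $n^{-1/3}$, and second moment within $n^{-1/3}$ of $I$ in operator norm. Applying the cited bound with $t=n^{1/7}$ to these vectors and to their normalized sum gives $\Pr(\mathcal E)\ge1-n^{-21}$. Both lower bounds hold deterministically on $\mathcal E$.

**Definition A.1.** A *network* in $\mathbb R^p$ is a finite list of *switches* $(u_j,\theta_j)$ with signs $\chi_j=\pm1$, where $\langle\mathbf 1,u_j\rangle\ge\frac12\|u_j\|_1>0$. It has *size* $F$ if $\sum_j\|u_j\|_1\le F$ and $|\theta_j|\le F\|u_j\|_1$ for all $j$.

A *state* $s$ is a set of switches, which are said to be on. A *$(\rho,\sigma)$-response* is a map $V$ from states to $\mathbb R^p$ with

$$\|V(\emptyset)\|_\infty\le\rho,\qquad \|V(s\cup\{j\})-V(s)-\chi_ju_j\|_\infty\le\sigma\|u_j\|_1\quad(j\notin s).$$

Its *run* is given by $s_0=\emptyset$ and $s_{t+1}=\{j:\langle u_j,V(s_t)\rangle>\theta_j\}$.

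Summing over the switches of $s$ gives

$$\Big\|V(s)-V(\emptyset)-\sum_{j\in s}\chi_ju_j\Big\|_\infty\le\sigma F. \tag{A.1}$$

**Conventions**: In the lower bounds, $\mu^-=0$. Write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^D$ with $D=d-1$. Let $P$ project onto $\mathbb R^D$, and let $f=-\mathbf 1/\sqrt D\in\mathbb R^D$.

We divide all instances by a number $\Gamma\ge1$, which changes no selection. Write the average loss on the negative bags as $1+2\langle b,w\rangle+w^TQw$, and put

$$\kappa=\Gamma^{-2},\qquad\epsilon=(n^{1/3}\Gamma)^{-1/2}.$$

On $\mathcal E$, both $\|b\|$ and $\|Q-\kappa I\|$ are at most $\epsilon^2$.

Each construction has a parameter $\Pi\ge d$. The symbol $O_*(z)$ denotes a quantity of norm at most $\Pi^{O(1)}z$, with an absolute exponent. We will ensure that

$$\epsilon\le\Pi^{-C_1}, \tag{A.2}$$

where the absolute constant $C_1$ is much larger than all these exponents.

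**Wiring a network into bags**: Let positive bag $i$ end with at least $k$ decoys, initially all equal to a vector $\bar x_i$ of norm at most $3$. Suppose that, for $b=0$ and $Q=\kappa I$, selecting decoys gives a quadratic objective with matrix $\bar C=c_0e_0e_0^T+c_1P$ and minimizer $\bar w=\bar w_0e_0$. Let $z_i=1-\langle\bar w,\bar x_i\rangle$ be the residuals.

*Slot* $\tau$ of a bag is the move of its window from decoy $\tau$ to decoy $\tau+1$. Given a network in $\mathbb R^D$ of size $\Pi$, place each switch $j$ in exactly $J$ slots of bags with $\operatorname{sign}z_i=\chi_j$. The filled slots of a bag come first and number at most $k\Pi$.

Put $\omega=J/(nk)$, and assume that $c_0,c_1,\bar w_0,|z_i|,\omega\in[1/\Pi,\Pi]$. Keep the first $k$ decoys of each bag and redefine the others by $x_{\tau+k}=x_\tau+\delta$. Here $\delta=0$ if slot $\tau$ is empty. If it holds switch $j$, then

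$$\delta=\frac{\epsilon}{|z_i|}(u_j-\eta\theta_je_0),\qquad\eta=\frac{\omega\epsilon}{c_1\bar w_0}.$$

For a state $s$, start with the objective of the first all-decoy windows. For every slot holding a switch of $s$, add

$$\frac1{nk}\big[(1-\langle w,x_{\tau+k}\rangle)^2-(1-\langle w,x_\tau\rangle)^2\big].$$

Let $w(s)$ minimize the result, and set $V(s)=Pw(s)/(\eta w_0(s))$. If these slots form an initial segment in each bag, the sum telescopes. In that case $w(s)$ is the fit to the selection $S(s)$ that makes exactly these moves.

**Lemma A.2.** *Every decoy is $\bar x_i+O_*(\epsilon)$, and $w(s)=\bar w+O_*(\epsilon)$ for every $s$. The map $V$ is a $(1/\Pi,1/\Pi)$-response. For a slot holding $j$, the number $\langle w(s),\delta\rangle$ has the sign of $\langle u_j,V(s)\rangle-\theta_j$.*

*Proof.* We have $\delta=\epsilon u_j/|z_i|+O_*(\epsilon^2\|u_j\|_1)$, and each decoy accumulates at most $\Pi+1$ such terms. So the decoys, and the coefficients of every objective above, change by $O_*(\epsilon)$. This proves the first sentence. The last follows from

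$$\langle w(s),\delta\rangle=\frac{\epsilon\eta w_0(s)}{|z_i|}\big(\langle u_j,V(s)\rangle-\theta_j\big).$$

Since $V(s)=O_*(1)$, this quantity is $O_*(\epsilon^2\|u_j\|_1)$.

The first $k$ decoys are unchanged. Hence $w(\emptyset)=\bar w+O_*(\epsilon^2)$ and $V(\emptyset)=O_*(\epsilon)$.

Let $w=w(s)$ and $w'=w(s\cup\{j\})$, and let $C'=\bar C+O_*(\epsilon)$ be the matrix of the latter objective. Summing over the slots that hold $j$, the normal equations give

$$w'-w=\frac{C'^{-1}}{nk}\sum\big[(1-\langle w,x_\tau\rangle)\delta-\langle w,\delta\rangle(x_\tau+\delta)\big]=\eta\bar w_0\chi_ju_j+O_*(\epsilon^2\|u_j\|_1).$$

As $Pw=O_*(\epsilon)$, it follows that

$$V(s\cup\{j\})-V(s)=\frac{P(w'-w)}{\eta w_0'}+\frac{Pw}{\eta}\Big(\frac1{w_0'}-\frac1{w_0}\Big)=\chi_ju_j+O_*(\epsilon\|u_j\|_1).$$

Now apply (A.2). $\square$

The next lemma handles the first and last regressions.

**Lemma A.3.** *Let $a$ be a difference of two distinct coordinate vectors. Let $g$ be a quadratic whose matrix $G$ has eigenvalues in $[1/\Pi,\Pi]$ and whose minimizer is $\hat w=\tilde w+O_*(\epsilon)$, where $\tilde w\perp a$ and $\|\tilde w\|\le\Pi$. Suppose that $0<\pi\le1$, $\mu^+=\Lambda(a+O_*(\epsilon))$ and $1/(\pi\Lambda)=O_*(\epsilon)$. Then the minimizer of $\pi(1-\langle\mu^+,w\rangle)^2+g(w)$ satisfies*

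$$w=\tilde w+O_*(\epsilon),\qquad\langle\mu^+,w\rangle=1+O_*(\epsilon).$$

*Proof.* We have $w=\hat w+\pi tG^{-1}\mu^+$, where

$$t=1-\langle\mu^+,w\rangle=\frac{1-\langle\mu^+,\hat w\rangle}{1+\pi\langle\mu^+,G^{-1}\mu^+\rangle}.$$

The numerator is $O_*(\Lambda\epsilon)$ and the denominator is at least $\pi\Lambda^2/\Pi$. So $t=O_*(\epsilon/(\pi\Lambda))$, which gives both claims. $\square$

Finally, suppose that $w=\tilde w_0e_0+\tilde w_ff+O_*(\epsilon)$ with $|\tilde w_0|\le2$ and $\tilde w_f\ge1/6$. Since $\langle f,u_j\rangle\le-\|u_j\|_1/(2\sqrt D)$, we get

$$\langle w,\delta\rangle<0\quad\text{for every filled slot.} \tag{A.3}$$

## A.2 Main Proof

*Proof of Theorem 3.1(a).* The zero vector contributes one selection. Choose a nonzero representative $w$ for each other selection. After positive rescaling, the representatives lie in two hyperplanes $\langle e,w\rangle=\pm1$, for a generic $e$. Fix one of these hyperplanes, which has dimension $D$.

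Let $K_{i,\tau}$ be the convex hull of its representatives that select window $\tau$ in bag $i$. Every point of $K_{i,\tau}$ selects that window. Hence the sets $\bigcap_iK_{i,S(i)}$ are disjoint for different selections $S$.

Let $v_S$ be the point of least norm in such a set. Apply Helly's theorem to the sets $K_{i,S(i)}$ together with $\{v:\|v\|<\|v_S\|\}$. It shows that $v_S$ is already the point of least norm in the intersection of some $D$ of the $K_{i,S(i)}$. These $D$ sets therefore determine $S$. The total number of selections is at most

$$2\binom nDT^D+1\le(8nT/d)^D.$$

Since $S_r$ determines $S_{r+1}$, no new selection appears after a repetition. $\square$

*Proof of Theorem 3.1(b).* Let $m$ be the minimum in the statement. Put

$$M=\lceil m\rceil+1,\qquad\Gamma=\gamma/2,\qquad\Pi=(10dM)^4.$$

Then $M\le nT/(88d)$ and $\kappa\le10^{-4}$. Condition (A.2) holds by the choice of $c$ and $C$.

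**The bags.** Split the positive bags into two halves. Within each half, let $h_i$ take each of the values $\pm e_0/50,\dots,\pm e_D/50$ equally often. These vectors have mean zero and second moment $\nu I$, where $\nu=1/(2500d)$.

Each bag consists of $k$ true positives, then $T-k-T_0$ fillers, then $T_0=\lfloor T/4\rfloor$ decoys:

| | True positive | Filler | Decoy $\bar x_i$ |
|---|---|---|---|
| First half | $\mu^++h_i$ | $e_0/2$ | $e_0$ |
| Second half | $\mu^++h_i$ | $f$ | $1.2e_0+Ph_i$ |

Here $c_0=1.22+\lambda\kappa$, $c_1=\nu/2+\lambda\kappa$ and $\bar w_0=1.1/c_0$. The residuals lie in $(0.09,0.1)$ in the first half and in $(-0.09,-0.08)$ in the second.

Wire in the odometer of Lemma A.4 below, with $J=\lceil nk/(8dM)\rceil$. The digit switches of each coordinate form a group, and every other switch forms its own group. There are at most $2d$ groups of each sign, so each can receive $n/(4d)$ bags.

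List the switches of a group by increasing threshold, each $J$ times. Cut the list evenly into consecutive pieces, one per bag. A bag then uses at most $\lceil k/2+4dM/n\rceil$ slots. They are available because $T_0-k\ge\max\{k,T/11\}$. For any $w$ with $w_0>0$, the slots with $\langle w,\delta\rangle>0$ form an initial segment in each bag.

Put $a=e_D-e_1$ and

$$\mu^+=\Lambda\big(a-\eta(M-\tfrac32)e_0\big),$$

with $\Lambda$ chosen so that $\Gamma\|\mu^+\|=\Delta$. Then $\Lambda\ge T/\epsilon^2$. All noise vectors have norm below $2$, so they have norm below $\gamma$ in the original units.

**The first round.** Let $\pi=k/T$, $\alpha=T_0/T\in[2/11,1/4]$ and $\phi=1-\pi-\alpha\ge5/8$. The initial objective, divided by $nT$, is $\pi(1-\langle\mu^+,w\rangle)^2+g(w)$. Up to $O_*(\epsilon)$, the normal equations of $g$ have matrix

$$(1.22\alpha+\phi/8)e_0e_0^T+\tfrac\phi2ff^T+\tfrac{\alpha\nu}2P+(\pi\nu+\kappa)I$$

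and right side $(1.1\alpha+\phi/4)e_0+\frac\phi2f$. The solution is $\tilde w=\tilde w_0e_0+\tilde w_ff$, with $\tilde w_0\in[1.12,2]$ and $\tilde w_f\in[0.99,1]$. It is orthogonal to $a$.

By Lemma A.3, up to $O_*(\epsilon)$, the decoys score at least $1.12$ under $w^0$. The fillers score at most $1$ and the true positives at most $1.04$. Whenever the decoys outscore all other instances, the first all-decoy window beats every window containing a non-decoy. So (A.3) gives $S_1=S(\emptyset)$.

**The middle rounds.** Under $w(s)$, decoys score between $0.89$ and $1.1$, and fillers score below $0.5$. A true positive scores

$$\Lambda\eta w_0(s)\big(\langle a,V(s)\rangle-M+\tfrac32\big)+\langle w(s),h_i\rangle,$$

where $\Lambda\eta w_0(s)\ge12$ by (A.2).

Let $t^*=(M-1)M^{D-1}$. By Lemmas A.2 and A.4, this score is below $-2$ at $s_t$ for $t<t^*$, and above $2$ at $s_{t^*}$. Induction using Lemma A.2 now gives $S_{t+1}=S(s_t)$ for $t\le t^*$, and then $S_{t^*+2}=S_*$. Note that $t^*\ge m^{d-1}$.

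**The last round.** We have $\mathcal L(S_*,w)=(1-\langle\mu^+,w\rangle)^2+g(w)$, where $g$ now has matrix $\nu I+\lambda Q$ and minimizer $O_*(\epsilon^2)$. Apply Lemma A.3 with $\tilde w=0$. True positives score $1+O_*(\epsilon)$ and the other instances of positive bags score $O_*(\epsilon)$. Thus $S_*$ is selected forever. $\square$

**Lemma A.4 (Odometer).** *For $M\ge2$, put $K=10M^2$, $\mathbf 1_\ell=e_1+\dots+e_\ell$ and $\vartheta_\ell=K(\ell(M-1)-\frac12)$. Consider the network consisting of:*

- *positive digit switches $(e_\ell,i-\frac12)$, for $1\le\ell\le D$ and $1\le i<M$;*
- *the positive switch $(e_1,-1)$;*
- *for $1\le\ell<D$, a positive switch $(K\mathbf 1_\ell+e_{\ell+1}-Me_\ell,\vartheta_\ell)$ and a negative switch $(K\mathbf 1_\ell,\vartheta_\ell)$.*

*It has size $30D^2M^2$. Let $\Pi=(10dM)^4$ and let $V$ be a $(1/\Pi,1/\Pi)$-response. For $t<M^D$, every coordinate of $V(s_t)$ is within $1/(8D)$ of the corresponding base-$M$ digit of $t$, least significant first.*

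*Proof.* All switch vectors are nonnegative, and the size bound follows by summation. Let $v_t=\sum_{j\in s_t}\chi_ju_j$. By (A.1), $\|V(s_t)-v_t\|_\infty\le1/(8D)$. Also $v_0=0$.

Suppose that $v_t$ is the digit vector of $t<M^D-1$. The digit switches in $s_{t+1}$ sum to $v_t$, and the switch $(e_1,-1)$ adds $e_1$.

The number $K\langle\mathbf 1_\ell,V(s_t)\rangle-\vartheta_\ell$ is at least $3K/8$ if the first $\ell$ digits all equal $M-1$. Otherwise it is at most $-3K/8$. Moreover,

$$|\langle e_{\ell+1}-Me_\ell,V(s_t)\rangle|\le2M^2<3K/8.$$

So the two switches of pair $\ell$ are both on if digit $\ell$ carries, and both off otherwise. Together they add $e_{\ell+1}-Me_\ell$. Hence $v_{t+1}$ is the digit vector of $t+1$. $\square$

# B Proof of Theorem 3.2

## B.1 Preliminaries

A *flat* of a family of hyperplanes is a nonempty intersection of some of them. We use the following standard count. If an open convex set meets no flat of codimension $q$, then $N$ hyperplanes induce on it at most

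$$\sum_{j<q}2^j\binom Nj\le(3N)^{q-1} \tag{B.1}$$

sign patterns, zeros included. Indeed, a new hyperplane splits only the regions it meets, each into at most three. The maximum count therefore satisfies $p(N,q)\le p(N-1,q)+2p(N-1,q-1)$, with $p(N,1)=p(0,q)=1$.

For the lower bound, all switches are positive. Fix

$$M=\lceil n^{2c}\rceil\ge\max\{d,2\cdot10^7\},\qquad L=M^4,\qquad\sigma=L^{-7}.$$

**Definition B.1.** A network is a *timer* with delay $R\ge1$, gap $G>0$ and tolerance $\rho$ if there is a number $\beta$ with the following property. For every $(\rho,\sigma)$-response there is a time $t^*\ge R$ such that

$$\langle\mathbf 1,V(s_t)\rangle\le\beta-G\quad(t<t^*),\qquad\langle\mathbf 1,V(s_{t^*})\rangle\ge\beta+G.$$

If the timer has size $F$, the response $V(s)=\sum_{j\in s}u_j$ shows that $G\le\beta\le F$.

## B.2 Main Proof

*Proof of Theorem 3.2(a).* Put $B=2+\gamma+\|\mu^-\|$ and $N=nT^2$. The difference of the losses of two instances factors as

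$$(1-\langle w,x\rangle)^2-(1-\langle w,x'\rangle)^2=\langle w,x'-x\rangle\,(2-\langle w,x+x'\rangle).$$

So selections are determined by the signs of at most $N$ nonrandom affine functions. By (B.1), they belong to a nonrandom family of at most $(3N)^d$ selections. Let $w_S$ be the fit to $S$, and set

$$q=\lceil\sqrt d\rceil+3,\qquad u=(3N)^{-(d+q+22)/(q-3)},\qquad\varepsilon=\frac{u}{9B^3N}.$$

**Iterates avoid flats.** We claim that, with high probability, $\mathcal E$ holds and no $w_S$ is within $\varepsilon$ of a flat of codimension $q$.

On $\mathcal E$, the negative instances have empirical covariance at least $I/2$ and mean $\bar x$ with $\|\bar x\|\le B$. For every $w$, their average loss is therefore at least

$$(1+\langle w,\bar x\rangle)^2+\|w\|^2/2\ge1/(8B^2).$$

So for every $S$, some negative instance $x$ has $|t|\ge1/(3B)$, where $t=1+\langle w_S,x\rangle$.

Fix $S$, the index of a negative instance $x$, and a flat $w_E+E$, where $E$ is a subspace of codimension $q$. The normal equations read

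$$\frac{t}{nT}\,x=v-Aw_S,$$

where $A$ and $v$ are independent of $x$.

Let $A_0$ be the matrix obtained in place of $A$ when $\mu^+$ is subtracted from the selected true positives. Then $A=A_0+\mu^+y^T+y(\mu^+)^T$ for a vector $y$ independent of $x$. On $\mathcal E$ we have $\|A_0\|\le3B^2$. The subspace

$$W=AE+\operatorname{span}\{v-Aw_E,\ \mu^+,\ y\}$$

is independent of $x$ and has codimension at least $q-3$.

If $\mathcal E$ holds, $|t|\ge1/(3B)$, and $w_S$ is within $\varepsilon$ of the flat, then $\operatorname{dist}(x,W)\le9B^3nT\varepsilon\le u$. Since $x$ is Gaussian with covariance $I$, the event $\operatorname{dist}(x,W)\le u$ has probability at most $u^{q-3}$. There are at most $(3N)^{d+q+1}$ choices of selection, flat and instance. Their total contribution is at most $(3N)^{-21}$, which proves the claim.

**Counting rounds.** By (B.1), the open $\varepsilon$-ball about any $w_S$ induces at most $U=(3N)^q$ selections. On $\mathcal E$,

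$$\mathcal L(S_{r+1},w^{r+1})\le\mathcal L(S_r,w^r)-\tfrac12\|w^{r+1}-w^r\|^2 .$$

Since $\mathcal L(S_1,w^1)\le\mathcal L(S_1,0)=2$, the squared steps from round $1$ onward sum to at most $4$.

Let $R$ be the first $r\ge1$ with $w^{r+1}=w^r$. The iterates are constant from then on, and $S_1,\dots,S_R$ are distinct. If $r+U+1\le R$, then $w^r,\dots,w^{r+U}$ induce $U+1$ different selections, so they leave the ball about $w^r$. By Cauchy–Schwarz, these $U$ squared steps sum to at least $\varepsilon^2/U$. Therefore

$$R\le4U^2/\varepsilon^2+U+2\le B^6(nT)^{C\sqrt d}.\qquad\square$$

*Proof of Theorem 3.2(b).* **The network.** Call a timer *standard* if it has size $L^5$, gap $L^4/2$ and tolerance $1$.

With $Z_0=L^5/M$, the switches $(Z_0,(i-\frac32)Z_0^2)$, $1\le i\le M$, form a standard timer in $\mathbb R$ with delay $M$. Indeed, they turn on one at a time, and we may take $\beta=(M-\frac12)Z_0$.

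Given a standard timer in $\mathbb R^p$ with $p<M$, apply Lemma B.2 and then Lemma B.3, both proved below. Their hypotheses hold because $L\ge2\cdot10^7p(p+1)M$. Then divide all vectors by $L$ and all thresholds by $L^2$. The result is a standard timer in $\mathbb R^{2p+2}$ with $M$ times the delay.

Let $i$ be the largest integer with $3\cdot2^i\le d$. Perform this operation $i$ times, and then apply Lemma B.2 once more. The resulting network has dimension $p=3\cdot2^i-1\le D$, size $L^6$, tolerance $1/2$ and at most $L^2$ switches. Pad its vectors with zeros to lie in $\mathbb R^D$.

Put $a=e_p-e_1$. By the last assertion of Lemma B.2,

$$|\langle a,V(s_t)\rangle-q_tZ|\le Z/5, \tag{B.2}$$

where the integer $q_t$ first reaches $3M$ at a time $t^*\ge M^{i+2}\ge n^{c\log_2d}$.

**The bags.** Take $\Gamma=1$ and $\Pi=L^8$, so that $\epsilon=n^{-1/6}$ and (A.2) holds. Each positive bag is initially

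$$(\mu^+\pm2f,\ \ 2f,\ \ 3e_0,\ \ 3e_0),$$

with the two signs equally frequent. The last two instances are the decoys. Here $c_0=10$, $c_1=1$, $\bar w_0=0.3$ and $z_i=0.1$. Wire each switch into $J=\lfloor n/L^2\rfloor$ bags, and set

$$\mu^+=\Lambda\big(a-\eta(3M-4)Ze_0\big),\qquad\Lambda=\frac1{4Z\eta\bar w_0}.$$

Then $1/\Lambda=O_*(\epsilon)$, so $\|\mu^+\|\ge n^{1/12}$. Thus (2.1) holds with $\gamma=4$.

**The run.** Up to $O_*(\epsilon)$ in its coefficients and an additive constant, the initial objective divided by $n$ is

$$(1-\langle\mu^+,w\rangle)^2+2(1-3w_0)^2+(1-2\langle f,w\rangle)^2+4\langle f,w\rangle^2+4\|w\|^2.$$

Lemma A.3 applies with $\tilde w=\frac3{11}e_0+\frac16f$. Up to $O_*(\epsilon)$, the four residuals in a bag are $\mp\frac13,\frac23,\frac2{11},\frac2{11}$, so a decoy is selected. When both decoys have positive residual, min-loss prefers the one with higher score. Hence (A.3) gives $S_1=S(\emptyset)$.

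Under $w(s_t)$, again up to $O_*(\epsilon)$, the decoys have residual $0.1$ and the instance $2f$ has residual $1$. The true positive scores

$$1+\frac{\langle a,V(s_t)\rangle-3MZ}{4Z}+O_*(\epsilon).$$

By (B.2), up to the same error, its residual is at least $0.2$ for $t<t^*$ and at most $0.05$ in absolute value at $t^*$.

Lemma A.2 now gives $S_{t+1}=S(s_t)$ for $t\le t^*$, and $S_{t^*+2}=S_*$. Finally, Lemma A.3 with matrix $4ff^T+Q$ and $\tilde w=0$ shows that $S_*$ is selected forever. $\square$

**Lemma B.2 (Repetition).** *Consider a timer in $\mathbb R^p$ with size $F$, delay $R$, gap $8p$ and tolerance $1$. Suppose that $F'=200pMF$ satisfies $\sigma F'\le1/2$. Adding one coordinate and $3M$ switches gives a timer with size $F'$, delay $MR$, gap $F$ and tolerance $1/2$.*

*Moreover, put $Z=50pF$ and write $V(s_t)=(x,y)\in\mathbb R^p\times\mathbb R$. Then $\|x\|_1+|y-q_tZ|\le Z/5$, where the number $q_t$ of new switches that are on first reaches $3M$ at a finite time $t^*\ge MR$.*

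*Proof.* Let $h_i=0,\,7F,\,-7F$ for $i\equiv0,1,2\pmod 3$, respectively. New switch $i$, for $1\le i\le3M$, has vector $((h_i-h_{i-1})\mathbf 1,Z)$ and threshold

$$\theta_i=\begin{cases}(i-1)Z^2+7F\beta,&i\equiv1,\\(i-\frac32)Z^2,&\text{otherwise.}\end{cases}$$

Its vector has $\ell_1$-norm at most $64pF$ and coordinate sum at least $36pF$. This gives a network of size $F'$.

Suppose that exactly the first $q$ new switches are on. By (A.1),

$$\|x-h_q\mathbf 1\|_\infty\le2F,\qquad|y-qZ|\le1. \tag{B.3}$$

Every old switch satisfies

$$|\langle u_j,x-h_q\mathbf 1\rangle-\theta_j|\le3F\|u_j\|_1<7F\langle\mathbf 1,u_j\rangle.$$

So if $q\equiv2$, all old switches turn off.

The inner product of a new switch vector with $V$ differs from $qZ^2$ by at most $126pF^2+Z<Z^2/10$. Hence new switches $i\le q$ stay on and those with $i\ge q+2$ stay off. If $q\not\equiv0$, switch $q+1$ turns on. If $q\equiv0$, it turns on exactly when

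$$7F(\langle\mathbf 1,x\rangle-\beta)+Z(y-qZ)>0.$$

The second term has absolute value at most $50pF<7F\cdot8p$.

For $q\equiv0$, the vector $x$, as a function of the old switches, is a $(1,\sigma)$-response for the old timer. Starting with the old switches off, $q$ therefore stays fixed until that timer finishes. It then advances three times, after which the old switches are off again. This happens $M$ times, so $t^*\ge MR$.

Finally, (B.3) gives $\|x\|_1+|y-qZ|\le9pF+1\le Z/5$. So the level $(3M-\frac12)Z$ has gap at least $F$. $\square$

Repetition increases the ratio of size to tolerance. The last lemma reduces it again by rounding the unknown offset to a grid and subtracting it.

**Lemma B.3 (Calibration).** *Consider a timer in $\mathbb R^p$ with tolerance $1/2$, gap $L^5$ and size $F$, where $L^5\le F\le L^6/(10^5p)$. Adding $p$ coordinates and $16pL+2$ switches gives a timer with the same delay, tolerance $L$, gap $L^5/2$ and size $L^6$.*

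*Proof.* Write $V=(x,y)\in\mathbb R^p\times\mathbb R^p$, and put

$$m=8L,\quad Y=L^3,\quad K=8L^4,\quad H=200F,\quad X=2H+mK+L.$$

Use the following switches, where $1\le\ell\le p$ and $1\le i\le m$:

| Switch | Vector | Threshold |
|---|---|---|
| Old switch $j$ | $(u_j,0)$ | $\theta_j+X\langle\mathbf 1,u_j\rangle$ |
| Meter $(\ell,i)$ | $(Ke_\ell,-Ye_\ell)$ | $K(i/4-L)$ |
| Corrector $(\ell,i)$ | $(e_\ell/4,Ye_\ell)$ | $(i-\frac12)Y^2$ |
| First starter | $(H\mathbf 1,mY\mathbf 1)$ | $-Hp(H+mY)$ |
| Second starter | $(H\mathbf 1,0)$ | $pH^2/2$ |

This is a network of size $500pF\le L^6$. The error in (A.1) is thus at most $1/L\le1/8$. Let $V(\emptyset)=(\xi,\zeta)$, whose entries lie in $[-L,L]$.

**Measuring.** At the first step, the first starter turns on. The second starter and the correctors stay off. Meter $(\ell,i)$ turns on exactly when $i/4-L<\xi_\ell-\zeta_\ell/(8L)$. If $q_\ell$ meters of coordinate $\ell$ turn on, then $|q_\ell/4-L-\xi_\ell|\le3/8$. With $r_\ell=m-q_\ell$, this says

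$$|\xi_\ell+r_\ell/4-L|\le3/8. \tag{B.4}$$

At time $1$ we have $\|x-H\mathbf 1\|_\infty\le65F$ and $|y_\ell-r_\ell Y|\le L+1$. No old switch turns on at either of the first two steps, because at times $0$ and $1$,

$$\langle u_j,x-X\mathbf 1\rangle\le(65F-H/2)\|u_j\|_1<\theta_j.$$

**Correcting.** Suppose that

$$H/2<x_\ell\le3H,\qquad|y_\ell-r_\ell Y|\le L+1\qquad\text{for all }\ell. \tag{B.5}$$

Then both starters are on at the next step. So are all meters, since $x_\ell-y_\ell/(8L)>L$. The inner product for corrector $(\ell,i)$ differs from $r_\ell Y^2$ by at most $150F+Y(L+1)<Y^2/2$. That corrector is therefore on exactly when $i\le r_\ell$. Call this set of new switches $s^\circ$.

Condition (B.5) holds at time $1$, so $s_2=s^\circ$. In any state $s^\circ\cup s$, with $s$ a set of old switches, the meters cancel the first starter's contribution to $y$. Moreover, (B.4) gives

$$\Big\|x-X\mathbf 1-\sum_{j\in s}u_j\Big\|_\infty\le\frac38+\frac18.$$

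So (B.5) persists. The map $s\mapsto x(s^\circ\cup s)-X\mathbf 1$ is a $(1/2,\sigma)$-response for the old timer, which runs from time $2$.

Throughout, $|\langle\mathbf 1,y\rangle|\le9pL^4\le L^5/2$. At times $0$ and $1$ we also have $\langle\mathbf 1,x-X\mathbf 1\rangle\le0\le\beta-L^5$. Thus the level $\beta+pX$ has gap $L^5/2$. $\square$
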